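# Exact Conditions on the Constraint Cone for Kuhn–Tucker Multipliers in Generalized Convex Set-Valued Optimization

Claude

*Autonomous unpublished manuscript*

This paper determines the cones $W_+$ for which a generalized Slater condition yields K-T multipliers in set-valued problems with a constraint $H(x)\cap -W_+\neq\emptyset$, the other ordering cones having interior points. Let $W_+$ be a closed pointed convex cone in a Banach space. The multiplier rule holds for all convexlike problems if and only if $W_+-W_+$ has finite codimension, for all nearly convexlike problems if and only if $W_+$ is generating, and for all closely convexlike problems if and only if $W_+$ has interior points. For maps with Borel graphs in separable Banach spaces, near convexlikeness suffices for every such cone, so equality constraints are included. This last result fails for decision spaces whose density is the continuum.

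*Key Words:* set-valued maps; nearly convexlike maps; constraint qualifications; generating cones; contingent epiderivatives.

## 1. INTRODUCTION

Multiplier rules for set-valued problems are often expressed through the contingent epiderivative of Jahn and Rauh [2]; see Götz and Jahn [3]. Huang [1] studied the minimization of $F(x)$ subject to $G(x)\cap -Z_+\neq\emptyset$ and $H(x)\cap -W_+\neq\emptyset$. His necessary conditions [1, Theorem 4.2 and Corollary 4.2] require a convex map $(F,G,H)$, a Slater type qualification $(Q_0)$ or $(Q_1)$, and $\operatorname{int}W_+\neq\emptyset$. The last assumption excludes equality constraints, as well as inequalities in $\ell^p$ and $L^p[0,1]$ for $p<\infty$.

When all cones have interior points, convexity can be weakened considerably; see Breckner and Kassay [4] and Yang, Li, and Wang [5]. For other cones, Illés and Kassay [6] and Frenk and Kassay [7] assume an interior or relative interior condition on an image set which involves the objective. Quasi interiors are used in [8, 9], and Flores-Bazán and Mastroeni [10] characterize strong duality through a closed conic hull of the image. The Robinson–Ursescu theorem and its extensions [11] need a qualification on the constraints alone, but they require a convex graph with a closedness property. Borwein [12, 13] obtained algebraic multipliers and automatic continuity theorems for convex relations. More recent work treats nonconvex problems through finite codimensional sets of variations [14], or replaces linear multipliers by processes [15].

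We keep the qualification $(Q_1)$ and ask exactly what is needed of $W_+$. For a closed cone in a Banach space $W$, the answer is given in Table I. Its last column refers to separable Banach spaces. Each entry is necessary and sufficient for the multiplier rule to hold throughout the class.

**TABLE I**

| $(F,G,H)$ | Arbitrary maps | Maps with Borel graphs |
|---|---|---|
| convexlike | $\operatorname{codim}(W_+-W_+)<\infty$ | no condition |
| nearly convexlike | $W_+-W_+=W$ | no condition |
| densely convexlike | $W_+-W_+=W$ | $W_+-W_+=W$ |
| closely convexlike | $\operatorname{int}W_+\neq\emptyset$ | $\operatorname{int}W_+\neq\emptyset$ |

Sufficiency in the last row is known [4, 5, 7]. For arbitrary convexlike maps it combines classical facts, as in [12, 13]. To our knowledge, the multiplier rules in the two middle rows and the classification are new. The category argument for Borel graphs is a variant of the Piccard–Pettis theorem [16]. The idea that weak regularity improves midpoint convexity is classical; see Green and Gustin [17] and Mehdi [18].

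Section 2 contains definitions and standard lemmas. Section 3 shows what the constraint qualifications imply about the image set. Section 4 gives the sufficient and necessary optimality conditions and proves that the assumptions are sharp.

## 2. NOTATIONS AND PRELIMINARIES

The spaces $X,Y,Z,W$ are real normed spaces, and $O$ stands for the zero vector. The last three are ordered by pointed convex cones $Y_+,Z_+,W_+$. A cone is *solid* if it has interior points, and we always assume that $Y_+$ and $Z_+$ are solid. Put $V=W_+-W_+$. The cone $W_+$ is *generating* if $V=W$.

A linear functional is *positive* if it is nonnegative on the ordering cone. The continuous positive functionals form the dual cones $Y_+^*,Z_+^*,W_+^*$. A solid cone is generating, and its positive linear functionals are continuous because they are bounded below on an open set.

Let $E=Y\times Z\times W$ and $E_+=Y_+\times Z_+\times W_+$. In each ordered space, $a\le b$ means that $b-a$ lies in the cone. Let $F,G,H$ be maps on a nonempty set $D\subset X$ whose values are nonempty subsets of $Y,Z,W$. We write
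$$\Phi(x)=F(x)\times G(x)\times H(x),\qquad \operatorname{epi}\Phi=\{(x,e)\mid x\in D,\ e\in\Phi(x)+E_+\}.$$

DEFINITION 2.1. (a) A set $S$ is *nearly convex* if $\alpha S+(1-\alpha)S\subset S$ for some $\alpha\in(0,1)$. It is *segment-dense* (cf. [19]) if, for all $a,b\in S$, the numbers $t\in[0,1]$ with $(1-t)a+tb\in S$ are dense in $[0,1]$. It is *closely convex* if $\operatorname{cl}S$ is convex.

(b) The map $\Phi$ is *convexlike*, *nearly convexlike*, *densely convexlike*, or *closely convexlike* if $\Phi(D)+E_+$ is, respectively, convex, nearly convex, segment-dense, or closely convex. It is *convex* if $\operatorname{epi}\Phi$ is convex.

DEFINITION 2.2. The contingent cone $T(S,s_0)$ consists of the limits of sequences $t_n(s_n-s_0)$ with $t_n>0$, $s_n\in S$, and $s_n\to s_0$. Let $e_0\in\Phi(x_0)$. The *contingent epiderivative* $D\Phi(x_0,e_0)$, when it exists, is the single-valued map whose epigraph is $T(\operatorname{epi}\Phi,(x_0,e_0))$. Its domain is the projection of this cone on $X$.

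The problem under study is
$$\text{(P)}\qquad \min F(x)\quad\text{s.t. }x\in D,\quad G(x)\cap -Z_+\neq\emptyset,\quad H(x)\cap -W_+\neq\emptyset .$$

DEFINITION 2.3. A point $(x,y,z,w)$ is *feasible* if $x\in D$, $(y,z,w)\in\Phi(x)$, $z\le O$, and $w\le O$. A feasible point $(x_0,e_0)$, with $e_0=(y_0,z_0,w_0)$, is a *weak minimizer* if no feasible point satisfies $y_0-y\in\operatorname{int}Y_+$.

The next three lemmas are standard, and we include short proofs.

LEMMA 2.1 (cf. [4, 17]). (a) *Every nearly convex set is segment-dense.*

(b) *If $S$ is segment-dense and $a_1,\dots,a_n\in S$, then $S\cap\operatorname{conv}\{a_1,\dots,a_n\}$ is dense in $\operatorname{conv}\{a_1,\dots,a_n\}$. In particular, $S$ is closely convex.*

(c) *If $S$ is nearly convex and $\operatorname{int}S\ne\emptyset$, then $\operatorname{int}\operatorname{cl}S\subset S$.*

*Proof.* (a) For $a,b\in S$, the closure of $\{t\in[0,1]\mid(1-t)a+tb\in S\}$ is nearly convex and contains $0$ and $1$. It has no gap $(s,t)$, since it would contain $\alpha s+(1-\alpha)t$.

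(b) Use induction on $n$. Given $(1-t)b+ta_n$ with $b\in\operatorname{conv}\{a_1,\dots,a_{n-1}\}$, approximate $b$ by a point $b'\in S$ of this hull and use the segment $[b',a_n]$.

(c) Put $A=\operatorname{int}S$. For $s\in S$ the open set $\alpha A+(1-\alpha)s$ lies in $A$. Iterating, we get $s\in\operatorname{cl}A$. Hence $A$ is dense in $\operatorname{cl}S$. Let $p\in\operatorname{int}\operatorname{cl}S$. The open sets $A$ and $\alpha^{-1}(p-(1-\alpha)A)$ are both dense in a neighborhood of $p$, so they meet. Thus $p\in\alpha A+(1-\alpha)A\subset S$. ∎

In particular, the four classes in Table I increase from top to bottom, and all of them contain the convex maps.

LEMMA 2.2 (cf. [20]). *Let $W$ be a Banach space and let $W_+$ be closed.*

(a) *Every positive linear functional on $W$ is continuous if and only if $V$ has finite codimension.*

(b) *If $V\ne W$, then $V$ lies in a proper $F_\sigma$ subspace of $W$.*

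*Proof.* Give $V$ the norm $|v|=\inf\{\|a\|+\|b\|\mid v=a-b,\ a,b\in W_+\}$. It is complete, because an absolutely convergent series in $V$ is the difference of two absolutely convergent series in the closed cone $W_+$.

(a) A positive linear functional $\varphi$ is continuous for $|\cdot|$. Otherwise there are $a_n\in W_+$ with $\|a_n\|\le 2^{-n}$ and $\varphi(a_n)\ge n$, and then $\varphi(\sum_k a_k)\ge n$ for all $n$. If $V$ has a finite-dimensional algebraic complement $V_1$, addition is an isomorphism from $(V,|\cdot|)\times V_1$ onto $W$ by the open mapping theorem. Hence $\varphi$ is continuous on $W$.

Conversely, let $V$ have infinite codimension. If $V$ is not closed, some linear functional vanishes on $V$ but not on $\operatorname{cl}V$. If $V$ is closed, the infinite-dimensional normed space $W/V$ has a discontinuous linear functional. In both cases we obtain a discontinuous positive functional on $W$.

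(b) Let $A$ be the closure in $W$ of the unit ball of $(V,|\cdot|)$. If $A$ had interior points, the successive approximation step of the open mapping theorem would give $V=W$. So $\bigcup_n nA$ is a meager $F_\sigma$ subspace containing $V$. ∎

The *density* of a metric space is the least cardinality of a dense subset.

LEMMA 2.3. *Let $\kappa$ be an infinite cardinal. Every Borel subset of a complete metric space of density at most $\kappa$ is a continuous image of such a space.*

*Proof.* The family of these images contains the closed sets. It is stable under countable unions, by taking disjoint sums, so it contains the open sets. It is stable under countable intersections: for $f_n$ defined on $\Omega_n$, use the closed subset $\{f_1(\omega_1)=f_2(\omega_2)=\cdots\}$ of $\prod_n\Omega_n$. The sets which belong to the family together with their complements therefore form a $\sigma$-algebra containing the closed sets. ∎

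Let $\operatorname{cov}(\mathcal M)$ be the least number of nowhere dense sets that cover $\mathbb R$. The number is the same for every nonempty complete separable metric space without isolated points. It satisfies $\aleph_0<\operatorname{cov}(\mathcal M)\le\mathfrak c=2^{\aleph_0}$, and it equals $\mathfrak c$ under Martin's axiom (see [21]).

## 3. GENERALIZED CONSTRAINT QUALIFICATIONS

The conditions $(Q_0)$, $(Q_1)$, and $(Q_3)$ below are taken from [1], while $(Q_1')$ is an algebraic form of $(Q_1)$.

$(Q_0)$ For some $x'\in D$, $G(x')$ meets $-\operatorname{int}Z_+$ and $\operatorname{int}H(x')$ meets $-W_+$.

$(Q_1)$ (i) For some $x'\in D$, $G(x')$ meets $-\operatorname{int}Z_+$ and $H(x')$ meets $-W_+$. (ii) The set $\operatorname{int}H(D)$ meets $-W_+$.

$(Q_1')$ Part (i) of $(Q_1)$ holds, and for each $w\in W$ we have $\delta w\in H(D)+W_+$ for all small $\delta>0$.

$(Q_3)$ No nonzero $(z^*,w^*)\in Z_+^*\times W_+^*$ is nonnegative on $\bigcup_{x\in D}G(x)\times H(x)$.

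THEOREM 3.1. $(Q_0)\Rightarrow(Q_1)\Rightarrow(Q_1')\Rightarrow(Q_3)$.

*Proof.* The first implication is immediate. The second holds because (ii) gives $O\in\operatorname{int}(H(D)+W_+)$. For the third, take a nonzero $(z^*,w^*)\in Z_+^*\times W_+^*$. If $z^*\neq O$, part (i) supplies a point where $(z^*,w^*)$ is negative. If $z^*=O$, choose $w$ with $\langle w,w^*\rangle<0$. Some $w'\in H(D)$ satisfies $w'\le\delta w$ with $\delta>0$, and so $\langle w',w^*\rangle<0$. ∎

For a weak minimizer $(x_0,e_0)$, the set
$$M=\Phi(D)+E_+-(y_0,O,O)\tag{3.1}$$
has the properties
$$O\in M,\qquad M+E_+\subset M,\qquad (-y,O,O)\notin M\quad\forall y\in\operatorname{int}Y_+.\tag{3.2}$$
Under $(Q_1')$ it also has the properties
$$\begin{aligned}&(y',z',O)\in M\ \text{ for some }y'\in Y,\ z'\in-\operatorname{int}Z_+,\\&\forall w\in W\ \ \exists\,\delta>0,\ y\in Y,\ z\in Z:\quad (y,z,\delta w)\in M.\end{aligned}\tag{3.3}$$

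LEMMA 3.1. *Let $M\subset E$ be a convex set satisfying* (3.2) *and* (3.3), *and let $y_1\in\operatorname{int}Y_+$. Then some linear functional $\lambda$ on $E$, not necessarily continuous, is nonnegative on $M$ and satisfies $\lambda(y_1,O,O)=1$.*

*Proof.* Let $C=\bigcup_{t>0}tM$, which is a convex cone containing $E_+$. Put $e_1=(y_1,O,O)$ and
$$p(e)=\inf\{r\in\mathbb R\mid e+re_1\in C\}.$$
Let $e=(y,z,w)$. By (3.3), $C$ contains a point $(y'',z'',w)$. For large $s$ we have $z''+sz'\le z$, and then $y''+sy'\le y+ry_1$ for large $r$. Hence $e+re_1\in C$, and $p(e)<\infty$.

If $e+re_1$ and $-e+r'e_1$ lie in $C$, then $(r+r')e_1\in C$, so $r+r'\ge0$ by (3.2). Thus $p$ is finite, and it is sublinear. By the Hahn–Banach theorem there is a linear $\lambda$ with $-\lambda\le p$. Since $p\le0$ on $C$, $p(e_1)\le-1$, and $p(-e_1)\le1$, this $\lambda$ has the required properties. ∎

The next lemma shows that, for a generating cone, passing to the convex hull preserves minimality.

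LEMMA 3.2. *Let $W_+$ be generating, and let $M\subset E$ be a segment-dense set satisfying* (3.2) *and* (3.3). *Then $\operatorname{conv}M$ also satisfies* (3.2) *and* (3.3).

*Proof.* Only the last property in (3.2) needs proof. Suppose that
$$p=(-y,O,O)\in\operatorname{conv}\{a_1,\dots,a_n\},\qquad a_i\in M,\quad y\in\operatorname{int}Y_+.$$
Since $E_+$ is generating, there is $\theta=(\theta_Y,\theta_Z,\theta_W)\in E_+$ with $\pm a_i\le\theta$ for all $i$. The set $\operatorname{conv}\{\pm a_i\}$ is a neighborhood of $O$ in the span of the $a_i$, and all its elements are $\le\theta$. By Lemma 2.1(b), for each $\varepsilon>0$ there is therefore $m\in M$ with $m-p\le\varepsilon\theta$. Hence
$$p+\varepsilon\theta\in M,\qquad\forall\varepsilon>0.\tag{3.4}$$

By (3.3), $M$ contains $(y',z',O)$ and a point whose last component is $-\delta_0\theta_W$, with $\delta_0>0$. On the segment joining them, close to the first point, we find $(\hat y,\hat z,-\delta_1\theta_W)\in M$ with $\hat z\in-\operatorname{int}Z_+$ and $\delta_1>0$. Choose $\delta\in(0,\delta_1)$ with $\hat z\le-\delta\theta_Z$. Then
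$$q=(\hat y,-\delta\theta_Z,-\delta\theta_W)\in M .$$

By continuity, there is $\eta\in(0,1)$ such that
$$y_{t,\varepsilon}:=(1-t)(-y+\varepsilon\theta_Y)+t\hat y\in-\operatorname{int}Y_+,\qquad\forall t,\varepsilon\in[0,\eta].$$
Take $\varepsilon=\min\{\eta,\delta\eta/2\}$. By (3.4) and segment-density, $(1-t)(p+\varepsilon\theta)+tq\in M$ for some $t\in(\eta/2,\eta)$. This point equals $(y_{t,\varepsilon},c\theta_Z,c\theta_W)$, where $c=(1-t)\varepsilon-t\delta<0$. Hence $(y_{t,\varepsilon},O,O)\in M$, contrary to (3.2). ∎

For arbitrary cones we use the following condition.

$(S)$ There are an infinite cardinal $\kappa$, a complete metric space $\Omega$ of density at most $\kappa$, and continuous maps $g:\Omega\to Y\times Z$ and $h:\Omega\to W$, such that $(g,h)(\Omega)\subset\Phi(D)+E_+$ and $h(\Omega)$ cannot be covered by $\kappa$ nowhere dense subsets of $W$.

THEOREM 3.2. *Let $\Phi$ be nearly convexlike and satisfy $(S)$. Then $\operatorname{int}(\Phi(D)+E_+)\neq\emptyset$, and $(Q_1')\Leftrightarrow(Q_3)$.*

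*Proof.* Call a subset of $W$ *small* if it is covered by $\kappa$ nowhere dense sets. Fix a base of $\Omega$ with at most $\kappa$ members, and remove from $\Omega$ all members whose image under $h$ is small. The removed part has a small image. Hence the remainder $\Omega_0$ is a nonempty closed set, and no nonempty relatively open $U\subset\Omega_0$ has a small image. In particular, for every such $U$,
$$I(U):=\operatorname{int}\operatorname{cl}h(U)\neq\emptyset.$$
From now on, open subsets are taken relative to $\Omega_0$.

Since $g$ is continuous and $Y_+\times Z_+$ is solid, there are a nonempty open $U_0\subset\Omega_0$ and $c\in Y\times Z$ with $g\le c$ on $U_0$. Let $\alpha$ be a constant of near convexity of $\Phi(D)+E_+$, and fix $w\in I(U_0)$. We claim that
$$w=\alpha h(\omega)+(1-\alpha)h(\omega')\quad\text{for some }\omega,\omega'\in U_0.\tag{3.5}$$

Call a pair $(U,U')$ of nonempty open subsets of $U_0$ *good* if $w\in\alpha I(U)+(1-\alpha)I(U')$. The pair $(U_0,U_0)$ is good. For a good pair, the set
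$$A=I(U)\cap\alpha^{-1}\bigl(w-(1-\alpha)I(U')\bigr)$$
is nonempty, open in $W$, and contained in $\operatorname{cl}h(U)$. Thus it meets $h(U)$. Choose a nonempty open $\hat U$, of arbitrarily small diameter, with $\operatorname{cl}\hat U\subset U\cap h^{-1}(A)$. Then $I(\hat U)$ is a nonempty open set contained in $\operatorname{cl}A$, so it meets $A$. Hence $(\hat U,U')$ is good. The second member of a good pair can be shrunk in the same way.

Alternating these steps, we obtain good pairs $(U_k,U_k')$ whose diameters tend to zero, with $\operatorname{cl}U_{k+1}\subset U_k$ and $\operatorname{cl}U'_{k+1}\subset U'_k$. By completeness they shrink to points $\omega,\omega'\in U_0$. By continuity, $I(U_k)$ and $I(U_k')$ eventually lie in any given neighborhoods of $h(\omega)$ and $h(\omega')$. This proves (3.5).

Near convexity now gives $(c,w)\in\Phi(D)+E_+$. Therefore $\Phi(D)+E_+$ contains the nonempty open set $(c+\operatorname{int}(Y_+\times Z_+))\times I(U_0)$.

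Finally, assume $(Q_3)$. The projection $C$ of $\Phi(D)+E_+$ on $Z\times W$ is nearly convex and has interior points. If $O\notin\operatorname{int}\operatorname{cl}C$, separation gives a nonzero continuous linear functional which is nonnegative on $C$. It is positive because $C+Z_+\times W_+\subset C$, and this contradicts $(Q_3)$. By Lemma 2.1(c), $C$ is thus a neighborhood of $O$, which implies $(Q_1')$. The converse is in Theorem 3.1. ∎

Condition $(S)$ is automatic under $(Q_1')$ and the following assumption.

$(B)$ The spaces $X,Y,Z,W$ are complete, $W$ is separable, $W_+$ is closed, the graphs of $F,G,H$ are Borel sets, and $X,Y,Z$ have density less than $\operatorname{cov}(\mathcal M)$.

The density requirement holds, in particular, for separable spaces.

THEOREM 3.3. *The conditions $(B)$ and $(Q_1')$ imply $(S)$.*

*Proof.* Let $\kappa<\operatorname{cov}(\mathcal M)$ be an infinite bound for the densities of the four spaces. The set $\{(x,e,w)\mid x\in D,\ e\in\Phi(x),\ w\in W_+\}$ is Borel. By Lemma 2.3 it is a continuous image of a complete metric space $\Omega$ of density at most $\kappa$. Composing with $(x,e,w)\mapsto e+(O,O,w)$, we obtain a continuous map $(g,h)$ into $\Phi(D)+E_+$ with $h(\Omega)=H(D)+W_+$. By $(Q_1')$, $W=\bigcup_n nh(\Omega)$. Since $W$ cannot be covered by $\kappa$ nowhere dense sets, neither can $h(\Omega)$. ∎

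## 4. OPTIMALITY CONDITIONS

Let $(x_0,e_0)$ be feasible, and let $\lambda=(y^*,z^*,w^*)\in Y_+^*\times Z_+^*\times W_+^*$ with $y^*\neq O$. We call $\lambda$ a *Lagrange multiplier* if
$$\langle y-y_0,y^*\rangle+\langle z,z^*\rangle+\langle w,w^*\rangle\ge0,\qquad\forall(y,z,w)\in\Phi(D).\tag{4.1}$$
When $D\Phi(x_0,e_0)$ exists, we call $\lambda$ a *K-T multiplier* if
$$\langle D\Phi(x_0,e_0)(x-x_0),\lambda\rangle\ge0,\qquad\langle z_0,z^*\rangle+\langle w_0,w^*\rangle=0,\tag{4.2}$$
for all $x\in D$ such that $x-x_0$ lies in the domain of the epiderivative.

THEOREM 4.1 (Sufficiency). *Let $\operatorname{epi}\Phi$ be segment-dense, let $(x_0,e_0)$ be feasible, and let $D\Phi(x_0,e_0)$ exist. Then its domain contains $D-x_0$. If there is a K-T multiplier, then $(x_0,e_0)$ is a weak minimizer of* (P).

*Proof.* Let $e\in\Phi(x)$. There are $t_n\downarrow0$ with $(x_0,e_0)+t_n(x-x_0,e-e_0)\in\operatorname{epi}\Phi$. Hence $(x-x_0,e-e_0)$ lies in the contingent cone, that is,
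$$e-e_0\ge D\Phi(x_0,e_0)(x-x_0).\tag{4.3}$$
Together with (4.2), this gives (4.1). So $\langle y-y_0,y^*\rangle\ge0$ at every feasible point. Since $y^*$ is strictly positive on $\operatorname{int}Y_+$, no feasible point has $y_0-y\in\operatorname{int}Y_+$. ∎

*Remark* 4.1. By (4.3), each $H(x)$ lies in a translate of $W_+$. Thus, for a convex map with an epiderivative, $(Q_0)$ already forces $W_+$ to be solid. This is why we use $(Q_1)$ and its weaker forms for other cones.

THEOREM 4.2 (Necessity). *Let $(x_0,e_0)$ be a weak minimizer of* (P). *Suppose that one of the following holds.*

(a) *$\Phi$ is convexlike, $(Q_1')$ holds, and every positive linear functional on $W$ is continuous.*

(b) *$\Phi$ is densely convexlike, $(Q_1')$ holds, $W_+$ is generating, and every positive linear functional on $W$ is continuous.*

(c) *$\Phi$ is closely convexlike, $(Q_3)$ holds, and $W_+$ is solid.*

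(d) *$\Phi$ is nearly convexlike, and $(Q_3)$ and $(S)$ hold. The last two conditions are satisfied under $(Q_1')$ and $(B)$.*

*Then there is a Lagrange multiplier. If $D\Phi(x_0,e_0)$ exists, this multiplier is a K-T multiplier.*

*Proof.* Let $M$ be given by (3.1).

In case (a) apply Lemma 3.1 to $M$. In case (b) apply it to $\operatorname{conv}M$, as Lemma 3.2 permits. We obtain a linear functional $\lambda=(y^*,z^*,w^*)$ which is nonnegative on $M$, with $y^*\neq O$. Its components are positive because $E_+\subset M$. Hence $y^*$ and $z^*$ are continuous by solidity, and $w^*$ is continuous by assumption. This gives (4.1).

In cases (c) and (d) the set $\operatorname{cl}M$ is convex. It has interior points, in case (c) because it contains $E_+$, and in case (d) by Theorem 3.2. Suppose that $O\in\operatorname{int}\operatorname{cl}M$. In case (c), $M$ then meets the open set $-\operatorname{int}E_+$. In case (d), $M$ is a neighborhood of $O$ by Lemma 2.1(c). Both conclusions contradict (3.2).

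Separation therefore gives a nonzero continuous $\lambda=(y^*,z^*,w^*)$ which is nonnegative on $M$, and hence positive. By $(Q_3)$ we have $y^*\neq O$, so (4.1) holds again. The last sentence of (d) follows from Theorems 3.1 and 3.3.

It remains to derive (4.2). Taking $(y,z,w)=e_0$ in (4.1) gives $\langle z_0,z^*\rangle+\langle w_0,w^*\rangle\ge0$, and feasibility gives the opposite inequality. Consequently $\langle e-e_0,\lambda\rangle\ge0$ for all $(x,e)\in\operatorname{epi}\Phi$. By continuity, $\langle v,\lambda\rangle\ge0$ for all $(u,v)\in T(\operatorname{epi}\Phi,(x_0,e_0))$. This proves (4.2). ∎

Each of the cases (a), (b), and (c) contains Theorem 4.2 and Corollary 4.2 of [1]. By Lemma 2.2, case (b) covers the positive cone of every Banach lattice, with no continuity or measurability of $\Phi$. Case (d) covers $W_+=\{O\}$.

We next show that the conditions on the cone cannot be weakened. By a *counterexample* we mean a problem (P) that satisfies $(Q_1)$ and has a weak minimizer at which the epiderivative exists on all of $X$, but no K-T multiplier exists. By the last paragraph of the preceding proof, there is then no Lagrange multiplier either.

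THEOREM 4.3. *Let $W_+$ be closed. In each of the following cases there is a counterexample with $X=\mathbb R\times W$ and $Y=Z=\mathbb R$, in which $F,G,H$ are restrictions of continuous affine maps.*

(a) *If some positive linear functional on $W$ is discontinuous, there is one with $\Phi$ convex.*

(b) *If $W_+$ is not generating, there is one with $\Phi$ nearly convexlike.*

(c) *If $W$ is complete and $W_+$ is not generating, there is one with $D$ Borel and $\Phi$ densely convexlike.*

(d) *If $W_+$ is not solid, there is one with $D$ Borel and $\Phi$ closely convexlike.*

*Proof.* Suppose that $D\subset\mathbb R\times W$ is dense, contains $O$, projects onto $W$, and does not meet $(-\infty,0)\times(-W_+)$. On $D$ put
$$F(t,w)=\{t\},\qquad G(t,w)=\{-1\},\qquad H(t,w)=\{w\}.$$
Then $(Q_1)$ holds with $x'=O$, and $x_0=O$, $e_0=(0,-1,O)$ is a weak minimizer. The set $\operatorname{epi}\Phi-(x_0,e_0)$ is dense in the epigraph of the linear map $(t,w)\mapsto(t,0,w)$, which is a closed cone. So this map is the epiderivative. Condition (4.2) would give $ty^*+\langle w,w^*\rangle\ge0$ on a dense set, and hence $y^*=0$. It remains to choose $D$.

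(a) For a discontinuous positive linear functional $\varphi$, take
$$D=L_\varphi:=\{(-\varphi(w),w)\mid w\in W\}.\tag{4.4}$$
This is a dense hyperplane, and $-\varphi\ge0$ on $-W_+$.

(b) Choose a nonzero linear functional $\ell$ vanishing on $V$ and a discontinuous additive function $a:\mathbb R\to\mathbb R$. Use (4.4) with $\varphi=a\circ\ell$, which vanishes on $-W_+$. Then $D$ is a vector space over the rationals, so $\Phi$ is nearly convexlike with $\alpha=1/2$. The graph of $a$ is dense in $\mathbb R^2$, so the real subspace $\operatorname{cl}D$ contains $\mathbb R\times\{O\}$. Since $D$ projects onto $W$, it is dense.

(c) By Lemma 2.2(b) there is a proper $F_\sigma$ subspace $V'\supset W_+$. Let $D$ be the complement of $(-\infty,0)\times V'$. It is a dense Borel set, and $D+[0,\infty)\times W_+=D$. Consider a segment with endpoints in $D$. If both endpoints lie in $\mathbb R\times V'$, the segment lies in $[0,\infty)\times V'\subset D$. Otherwise it meets $\mathbb R\times V'$ in at most one point. Hence
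$$\Phi(D)+E_+=\{(t,z,w)\mid(t,w)\in D,\ z\ge-1\}$$
is segment-dense.

(d) Let $D$ be the complement of $(-\infty,0)\times(-W_+)$. It is a Borel set, and it is dense because $W_+$ is not solid. The closure of $\Phi(D)+E_+$ is the convex set $\mathbb R\times[-1,\infty)\times W$. ∎

*Remark* 4.2. In (c), each segment with endpoints in $\Phi(D)+E_+$ has at most one point outside this set. Theorem 4.2(d) therefore fails if the weight $\alpha$ may be chosen from two fixed values, depending on the pair of points.

The restriction on the density in $(B)$ cannot be omitted either.

THEOREM 4.4. *Let $W$ be a separable Banach space, and let $W_+$ be closed with $V$ of infinite codimension. There are counterexamples of both of the following kinds, with $Y=Z=\mathbb R$ and a Banach space $X$ of density $\mathfrak c$.*

(a) *$D$ is an $F_\sigma$ subspace, and $F,G,H$ are restrictions of continuous affine maps.*

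(b) *$D=X$ is a Hilbert space, and $\Phi$ is single-valued, convexlike, and of class $C^\infty$.*

*Proof.* By Lemma 2.2 there is a discontinuous positive linear functional $\varphi$. Let $L=L_\varphi$ be the dense subspace (4.4), which has cardinality $\mathfrak c$. In both examples we arrange that $G=\{-1\}$, $(F,H)(D)=L$, and $(F,H)(O)=O$. Then $(Q_1)$ holds, and $x_0=O$ gives a weak minimizer.

(a) Let $\Gamma=L\times\mathbb N$, and let $u_{m,j}$ be the unit vectors of $\ell^2(\Gamma)$. On the finitely supported vectors define a linear map $A$ by $Au_{m,j}=m$. Put
$$X=\ell^2(\Gamma)\times\mathbb R\times W,\qquad D=\operatorname{graph}A,\qquad (F,H)(a,t,w)=(t,w).$$

Let $C_n$ be the closed set of all $a\in\ell^2(\Gamma)$ whose nonzero coordinates have modulus at least $1/n$. The union of the $C_n$ is the domain of $A$. Two points of $C_n$ at distance less than $1/n$ have the same finite support, so $A$ is continuous on $C_n$. Hence $D$ is an $F_\sigma$ set.

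For $m\in L$, the points $(k^{-1}\sum_{j\le k}u_{m,j},\,m)$ of $D$ converge to $(O,m)$. So $\operatorname{cl}D$ contains $\{O\}\times\mathbb R\times W$, and it follows that $D$ is dense. As in Theorem 4.3, the epiderivative is $(a,t,w)\mapsto(t,0,w)$, and (4.2) forces $y^*=0$.

(b) We use disjoint bump functions, in the spirit of [22]. Since $\varphi$ is discontinuous, there are $m_n=(1,w_n)\in L$ with $w_n\to O$. Let $\chi$ be a smooth real function equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Let $u_m$ be the unit vectors of $\ell^2(L)$. On $X=\ell^2\times\ell^2(L)$ put
$$(F,H)(a,b)=\sum_{n\ge1}2^{-n}\chi(n\|a\|^2)\,a_nm_n+\sum_{m\in L}\chi(16\|b-u_m\|^2)\,m.$$

The $k$th derivative of the $n$th term of the first sum is bounded by $c_k2^{-n}n^{k/2}$, with $c_k$ independent of $n$. The second sum has locally at most one nonzero term, and it vanishes near $O$. So the map is of class $C^\infty$. At each point only finitely many terms are nonzero, and the value at $(O,u_m)$ is $m$. Thus the range is exactly $L$, and $\Phi$ is convexlike.

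Since $E_+$ is closed, the epiderivative at $O$ is the Fréchet derivative. Its $(F,H)$ part is $(a,b)\mapsto\sum_n2^{-n}a_nm_n$. Condition (4.2) gives $y^*+\langle w_n,w^*\rangle=0$ for all $n$, and letting $n\to\infty$ yields $y^*=0$. ∎

COROLLARY 4.1. *Let $W$ be a Banach space and let $W_+$ be closed. Fix a class of problems in Table* I, *with all spaces separable and complete for the last column. The following statements are equivalent.*

(i) *The cone $W_+$ satisfies the corresponding entry of the table.*

(ii) *For every problem in the class which has this cone and satisfies $(Q_1)$, each weak minimizer has a Lagrange multiplier.*

(iii) *For every such problem, each weak minimizer at which the epiderivative exists on all of $X$ has a K-T multiplier.*

*Proof.* Theorems 3.1 and 4.2 and Lemma 2.2 give (i)$\Rightarrow$(ii). The end of the proof of Theorem 4.2 gives (ii)$\Rightarrow$(iii). Theorem 4.3 and Lemma 2.2 give (iii)$\Rightarrow$(i). ∎

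The next statement assumes no convexity. Unlike criteria of the type given in [10], it involves no closure operation.

COROLLARY 4.2. *Assume $(Q_1')$. Suppose that $(B)$ holds or that every positive linear functional on $W$ is continuous. A feasible point $(x_0,e_0)$ has a Lagrange multiplier if and only if $\operatorname{conv}\Phi(D)$ contains no point $(y,z,w)$ with $y_0-y\in\operatorname{int}Y_+$, $z\le O$, and $w\le O$.*

*Proof.* Inequality (4.1) extends to $\operatorname{conv}\Phi(D)$ and excludes such points. Conversely, if there are no such points, the convex hull of the set (3.1) satisfies (3.2) and (3.3). If every positive linear functional on $W$ is continuous, Lemma 3.1 gives the multiplier. Under $(B)$, Theorem 3.3 gives $(S)$. The proofs of Theorems 3.2 and 4.2(d) then apply with $\operatorname{conv}\Phi(D)$ in place of $\Phi(D)$. ∎

COROLLARY 4.3. *Let $Y=Z=\mathbb R$, $W=\ell^2$, and $W_+=\{O\}$. Consider the nearly convexlike problems with Borel graphs that satisfy $(Q_1)$, on Banach spaces $X$ of density at most an infinite cardinal $\kappa$. The assertion that all their weak minimizers have Lagrange multipliers is true for $\kappa<\operatorname{cov}(\mathcal M)$ and false for $\kappa\ge\mathfrak c$. For $\kappa=\aleph_1$ it is independent of* ZFC, *provided that* ZFC *is consistent.*

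*Proof.* The first two claims follow from Theorems 4.2(d) and 4.4. The continuum hypothesis gives $\aleph_1=\mathfrak c$, whereas Martin's axiom together with $\aleph_1<\mathfrak c$ gives $\aleph_1<\operatorname{cov}(\mathcal M)$. Both are consistent relative to ZFC [21]. ∎

*Remark* 4.3. Under Martin's axiom, the least density at which this assertion fails is exactly $\mathfrak c$. Without additional axioms we have only located it between $\operatorname{cov}(\mathcal M)$ and $\mathfrak c$.
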